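# Deciding whether two delay pairs are joined by a stable path is PSPACE-hard at a large fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric methods for time-delay systems (TDS) split the delay space into connected regions with a constant number of unstable poles. This paper determines how hard it is to decide whether two given points lie in the same region. For retarded characteristic functions $P_0(s)+P_1(s)e^{-s\tau_1}+P_2(s)e^{-s\tau_2}$ with rational data written in binary, the problem is PSPACE-hard at every sufficiently large fixed order. This holds even if both points are stable and one of them is the origin. If a connecting path, whenever one exists, can be assumed to keep a given margin, the problem is PSPACE-complete. Under the same assumption, the problem is solvable in polynomial time for one delay term, and its version along a straight segment belongs to coNP. The proof builds a maze in the delay plane from a bounded number of weakly perturbed oscillators.

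## 1 Introduction

Delays in a feedback loop can both destroy and restore stability, so the set of stabilizing delays is often disconnected. The $\mathcal D$-partition method (Neimark, 1949) describes this situation by dividing the parametric space into regions on which the number of unstable poles is constant.

Turkulov, Rapaić and Malti (2021) compute one such region, the *stability equivalence region* of a given point, by repeated use of Rouché's theorem. They note that two points of a convex region can be compared along a line, and they ask for an efficient way of finding a whole region. Their work raises a question which does not seem to have been considered: how hard is it to decide whether two points lie in the same region when convexity is not assumed? A special case is to decide whether prescribed delays can be reached from a stable delay-free system along a path of stable systems.

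With few parameters, one might expect the question to be easy. For one delay term there are finitely many crossing frequencies (Cooke and van den Driessche, 1986). For two, the crossing curves have been explicitly parametrized and classified by Gu, Niculescu and Chen (2005). For delay-free systems depending polynomially on a fixed number of parameters, the stable set is semialgebraic, and connectivity queries take polynomial time (Schwartz and Sharir, 1983).

The closest hardness result for TDS is due to Toker and Özbay (1996). They show that delay-independent stability and robust stability over a box of delays are NP-hard when the number of delays is part of the input. The PSPACE-hardness of motion planning (Reif, 1979) likewise uses an unbounded number of parameters. Path following in the plane is PSPACE-hard when the picture is specified by an arbitrary Boolean circuit (Goldberg, 2015). In the present paper, both the number of delays and the order are fixed, so an instance consists of a fixed number of rational numbers. In this respect the result resembles the hardness of short Presburger sentences for the levels of the polynomial hierarchy (Nguyen and Pak, 2017).

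Several known ideas enter the proof. Formulas are evaluated by reachability in grids in Barrington, Lu, Miltersen and Skyum (1998). The storage of a list in two integers is the device of Gödel (1931). The combination of several stability conditions at separated frequencies, in the form of (9) below, is used for static output feedback by Löfberg (2026) and Liu (2026). The main new step is to make a bounded number of periodic patterns, with slightly different periods, carry out an arbitrary polynomial-space computation.

The results, for retarded systems with rational data in binary, are as follows. Firstly, membership in a stability equivalence region is PSPACE-hard for two delays and every sufficiently large fixed order, and it is PSPACE-complete in the formulation with a margin given in Section 2 (Theorem 9). Secondly, for two delays and a large fixed order, the extent of the region is PSPACE-hard to approximate within any constant factor (Corollary 10). Thirdly, in the formulation with a margin, the line-based problem is in coNP and the case of one delay term is in P (Theorem 1).

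**Notations.** The imaginary unit is $\mathrm j$, and $\{x\}$ is the fractional part of $x$. Distances between parametric points are measured in the maximum norm. The parametric space is $\mathcal T=[0,L]^n$. Following Turkulov et al. (2021), $NU_f(\tau)$ is the number of zeros of $f(\cdot,\tau)$ with $\operatorname{Re}s\ge0$, counted with multiplicity. A point is *stable* if $NU_f(\tau)=0$. The region $\mathcal M_f(\tau^0)$ consists of the points joined to $\tau^0$ by a path in the interior, relative to $\mathcal T$, of the set where $NU_f=NU_f(\tau^0)$.

**Paper outline.** Section 2 states the two decision problems. Section 3 treats the problem along a line. Section 4 treats the problem within a region and contains the main result. Section 5 closes with open questions.

## 2 Problem definition

Consider a retarded characteristic function of order $m\ge1$,
$$
f(s,\tau)=P_0(s)+\sum_{i=1}^nP_i(s)e^{-s\tau_i},\tag{1}
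$$
where $P_0$ is monic of degree $m$ and $\deg P_i<m$ for $i\ge1$. Define the *margin*
$$
\kappa(\tau)=\min_{\omega\in\mathbb R}|f(\mathrm j\omega,\tau)| .
$$
By Rouché's theorem, $NU_f$ is constant near every point with $\kappa>0$. Hence a path on which $\kappa>0$ stays in one stability equivalence region.

An instance consists of the list of all coefficients of (1), the bound $L$, two points $\tau^0,\tau^1\in\mathcal T$ and a number $\mu>0$. All data are rational and written in binary. Two problems are considered.

**(P1) Equivalence along a line.** Answer *yes* if $\kappa\ge\mu$ on the segment from $\tau^0$ to $\tau^1$. Answer *no* if $NU_f$ is not constant on that segment.

**(P2) Equivalence within a region.** Answer *yes* if $\kappa\ge\mu$ on some path in $\mathcal T$ from $\tau^0$ to $\tau^1$. Answer *no* if $\tau^1\notin\mathcal M_f(\tau^0)$.

These are promise problems: either answer is allowed in the remaining cases, so exact tangencies never have to be resolved. A lower bound for (P2) also applies to the exact question of whether $\tau^1\in\mathcal M_f(\tau^0)$.

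The upper bounds use the following constants. Let $\Omega$ be $2$ plus the sum of the absolute values of all coefficients in (1) other than the leading one. Then $f(\mathrm j\omega,\tau)\neq0$ for $|\omega|\ge\Omega$. On $[-\Omega,\Omega]\times\mathcal T$, differentiation shows that $f(\mathrm j\omega,\tau)$ is Lipschitz in $(\omega,\tau)$ with constant
$$
\Lambda=(m+L+\Omega)\,\Omega^m .
$$
Fix a rational mesh $0<h\le\mu/(8\Lambda)$ of polynomial bit length such that $L$, $\Omega$ and the coordinates of $\tau^0,\tau^1$ are multiples of $h$. Moving $(\omega,\tau)$ by at most $h$ changes $f$ by at most $\mu/8$. At a rational point, $|f|$ can be computed to within $\mu/8$ in polynomial time.

## 3 Equivalence along a line

**Theorem 1.** *Problem (P1) belongs to coNP. For $n=1$, both (P1) and (P2) are solvable in polynomial time.*

**Proof.** In a no-instance, $f(\mathrm j\omega,\tau)=0$ for some $|\omega|\le\Omega$ and some $\tau$ on the segment. Approximating this pair to within $h$, with $\tau$ kept on the segment, gives a point of polynomial bit length where $|f|\le\mu/8$. In a yes-instance, $|f|\ge\mu$ at all such points. This proves the first claim.

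For $n=1$, every path from $\tau^0$ to $\tau^1$ covers the segment, and in a no-instance of either problem $\kappa$ vanishes on the segment. An imaginary zero requires
$$
|P_0(\mathrm j\omega)|^2-|P_1(\mathrm j\omega)|^2=0 ,
$$
which is a polynomial equation of degree $2m$. Approximate its real roots to within $h$ by rationals in $[-\Omega,\Omega]$. For each approximation $\omega$, the values of $f(\mathrm j\omega,\cdot)$ on the segment form a possibly degenerate circular arc. Its distance from zero is computable to within $\mu/8$ in polynomial time. One of these distances is at most $\mu/8$ in a no-instance, and all are at least $\mu$ in a yes-instance. ∎

## 4 Equivalence within a region

### 4.1 Upper bound

**Theorem 2.** *Problem (P2) belongs to PSPACE, with $m$ and $n$ part of the input.*

**Proof.** Call $\tau\in\mathcal T\cap h\mathbb Z^n$ *good* if the computed value of $|f(\mathrm j\omega,\tau)|$ is at least $\mu/2$ for every $\omega\in[-\Omega,\Omega]\cap h\mathbb Z$. This can be tested in polynomial space. Join two good points if their distance is at most $h$.

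In a yes-instance, all grid points within $h/2$ of the promised path are good, and they contain a chain from $\tau^0$ to $\tau^1$. Conversely, within distance $h$ of a good point, $|f(\mathrm j\omega,\cdot)|\ge\mu/4$ for all $|\omega|\le\Omega$. A chain therefore gives a polygonal path with $\kappa>0$, which cannot exist in a no-instance. A chain can be guessed one point at a time, and nondeterministic polynomial space equals PSPACE (Savitch, 1970). ∎

The lower bound is obtained in three stages. A quantified Boolean formula is converted into a short program, the program into a periodic maze, and the maze into a TDS. Every construction below takes polynomial time. The word *bounded* means bounded by an absolute constant.

### 4.2 Counter programs

All programs act on one integer counter $v$, which starts at $0$. A program *accepts* if the final value of $v$ equals a given target $v^*$.

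A *table program* consists of an integer $N_0$ and lines $(q_i,r_i,r_i',z_i,\sigma_i)$, $1\le i\le\ell$, with $0\le r_i<r_i'\le q_i$ and $\sigma_i=\pm1$. Line $i$ is *active* at time $t$ if $r_i\le (t\bmod q_i)<r_i'$. For $t=0,\dots,N_0-1$, the lines are executed in order. An active line adds $\sigma_i$ to $v$ if $v=z_i$.

**Lemma 3.** *Acceptance of table programs is PSPACE-hard, even if all $z_i$ and all values of the counter lie in $[0,v^*]$.*

**Proof.** Deciding the truth of $\mathsf Q_d\xi_d\cdots\mathsf Q_1\xi_1\,\varphi$, with $\varphi$ in conjunctive normal form, is PSPACE-complete (Stockmeyer and Meyer, 1973). Take $N_0=2^d$, and let $\xi_k$ be true at time $t$ when $(t\bmod 2^k)\ge2^{k-1}$. The truth of a literal is then an admissible activity condition.

Put $w=v-d-1$, and write $a\to b$ for a line which changes $w$ from $a$ to $b$. The first lines are active only at $t=0$ and raise $w$ step by step to $0$. The others are listed by levels $0,1,\dots,d$.

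*Level $0$.* For each clause, include a line $0\to1$ for each of its literals, active when that literal is true. Follow these by the always active lines $0\to-1$ and $1\to0$. After the last clause, include an always active line $0\to1$. This level takes $0$ to $1$ if $\varphi$ is true at time $t$, and to $-1$ otherwise.

*Level $k\ge1$.* Let $e=1$ if $\mathsf Q_k=\exists$, and $e=-1$ otherwise. Include the following lines.

- Active when $t\equiv2^{k-1}-1\pmod{2^k}$: the line $ek\to e(k+1)$ and the chain $-ek\to-e(k-1)\to\dots\to0$.
- Active when $t\equiv2^k-1\pmod{2^k}$: the lines $k\to k+1$ and $-k\to-k-1$.

A *$k$-block* is a run of $2^k$ consecutive times starting at a multiple of $2^k$. Lines of level above $k$ act only after the lines of levels $0,\dots,k$ have finished the block. The claim is that, over a $k$-block, levels $0,\dots,k$ take $0$ to $k+1$ if $\mathsf Q_k\xi_k\cdots\mathsf Q_1\xi_1\varphi$ is true, and to $-k-1$ otherwise. By inspection, they fix every $w$ with $|w|>k+1$.

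The claim holds for $k=0$. For $k\ge1$, the first half of the block gives $\pm k$ by induction. The value $ek$ settles the quantifier. It is moved to $e(k+1)$ and stays there for the rest of the block. The value $-ek$ is reset to $0$. The second half then gives the deciding value $\pm k$, which is moved to $\pm(k+1)$. This proves the claim, and the lemma follows with $v^*=2d+2$. ∎

A *command* has the form "if the guard holds, add $\sigma$ to $v$", where $\sigma=\pm1$ and the guard is a conjunction of tests. A *loop program* executes a list of commands for each $u\in\{0,\dots,U-1\}^r$, in lexicographic order. Its tests are $a\le u_i<b$, $u_i<u_k$, and the *threshold tests* $v\le a$ and $v\ge a$, where $a,b$ are integer constants.

**Lemma 4.** *A table program as in Lemma 3 can be converted into a loop program with the same final value and with $v\ge0$ throughout. The numbers of variables, commands and tests of the loop program are bounded.*

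**Proof.** Consider the five nonnegative entries $(q_i,r_i,r_i',v^*-z_i,\sigma_i+1)$ of line $i$. Let $D$ be a multiple of $\ell!$ exceeding all entries. The numbers $1+iD$, $1\le i\le\ell$, are pairwise coprime. The Chinese remainder theorem gives nonnegative integers $G_1,\dots,G_5$ of polynomial length such that $G_c\bmod(1+iD)$ is entry $c$ of line $i$.

For $\sigma=\pm1$, impose the following conditions on nonnegative integers $t,i,\rho,a_c,b_c$:
$$
\begin{gathered}
t<N_0,\qquad 1\le i\le\ell,\\
G_c=b_c(1+iD)+a_c,\quad a_c\le iD\qquad(1\le c\le5),\\
t=b_0a_1+\rho,\qquad a_2\le\rho<a_3,\qquad a_5=\sigma+1 .
\end{gathered}\tag{2}
$$
Turn each inequality into an equation by a slack variable. Let $u=(t,i,\dots)$ list all variables, and let $E_\sigma(u)$ be the sum of the squared residuals. This is an integer polynomial of degree four in a bounded number of variables.

For given $(t,i)$, system (2) has a solution exactly when $t<N_0$, line $i$ exists and is active at time $t$, and $\sigma=\sigma_i$. The solution is then unique and has $a_4=v^*-z_i$. Put
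$$
p_\sigma(u)=a_4+(v^*+1)E_\sigma(u)\ge0 .
$$
For $v\ge0$, the equality $v+p_\sigma(u)=v^*$ holds exactly when $E_\sigma(u)=0$ and $v=z_i$. Choose $U$ larger than $N_0$, $\ell D$ and all $G_c$. The table program is then simulated by performing, for every $u$ in lexicographic order and for both signs $\sigma$, the three operations
$$
\text{add }p_\sigma(u)\text{ to }v;\qquad \text{if }v=v^*,\text{ add }\sigma\text{ to }v;\qquad \text{subtract }p_\sigma(u)\text{ from }v.\tag{3}
$$

Split each addition or subtraction of $p_\sigma$ into one phase per monomial. Perform the increasing phases before the decreasing ones, so that $v$ stays nonnegative. Each middle operation in (3) is a further phase. The number of phases is bounded.

Append to $u$ a variable which numbers the phases, and then five variables $k_0,\dots,k_4$. Enlarge $U$ beyond the number of phases and the absolute values of the coefficients of $p_{\pm1}$. Each phase becomes one command, whose guard fixes the phase number. To add or subtract a monomial $c\,u_{i_1}\cdots u_{i_g}$ with $c>0$ and $g\le4$, the guard also requires
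$$
k_0<c,\quad k_1<u_{i_1},\ \dots,\ k_g<u_{i_g},\quad k_{g+1}=\dots=k_4=0 .
$$
This holds for exactly $c\,u_{i_1}\cdots u_{i_g}$ tuples. For a middle operation, the guard requires $k_0=\dots=k_4=0$, $v\le v^*$ and $v\ge v^*$. ∎

A *rotation test* on an integer $t$ is a condition $(\alpha t\bmod1)\in I$. Here the *speed* $\alpha>0$ is rational, and $I$ is an arc of $\mathbb R/\mathbb Z$ with rational endpoints, possibly empty or full. The negation of a rotation test is a rotation test of the same speed. A *rotation program* executes a list of commands for $t=0,\dots,N-1$, using only rotation tests on $t$ and threshold tests on $v$.

**Lemma 5.** *Given a loop program with $r$ variables and an integer $C\ge1$, one can construct a rotation program which makes the same sequence of counter changes and has all speeds at most $2/C$. The number of commands is unchanged, and each guard gains $r+1$ tests.*

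**Proof.** Let $B=4U$ and $N=CB^r$. Add to every guard the test $\{t/C\}<1/C$, so that only times $t=Ct'$ matter. Write $t'=\sum_{i=1}^ru_iB^{r-i}$ in base $B$, and put $\theta_i=B^{i-r-1}$. Then
$$
\{\theta_it'\}=(u_i+e_i)/B,\qquad0\le e_i<1 .
$$
Thus $a\le u_i<b$ is a rotation test on $t$ of speed $\theta_i/C$. Add the $r$ tests $0\le u_i<U$ to every guard. When they hold, every $e_i$ is less than $1/4$. Consequently $(u_k-u_i+e_k-e_i)/B$ lies in $(-1/4,1/4)$, and
$$
u_i<u_k\iff\{(1+\theta_k-\theta_i)t'\}\in\Big[\frac1{2B},\frac12\Big).
$$
This is a rotation test on $t$ of speed at most $2/C$. ∎

### 4.3 Periodic mazes

A *switched grid* of period $M\ge2$ consists of unit square rooms, indexed by their lower left corners $(x,y)$, $0\le x<X$, $0\le y<Y$. The floor of a room is open or closed. Its left side is open, closed or a *switch*. These labels depend only on $(x,y)\bmod M$.

Each residue class of switches carries one test, either a rotation test on $x$ or a threshold test on $y$. A switch is closed when its test holds, and open otherwise. Adjacent rooms are joined if their common side is open.

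**Lemma 6.** *Consider a rotation program whose counter and target lie in $[0,H]$. One can construct a switched grid and a room in its last column which is connected to room $(0,0)$ exactly when the program accepts. The period $M$ depends only on the numbers of commands and tests. The height $Y$ depends only on these numbers and on $H$. The speeds do not increase.*

**Proof.** Put the test $v\ge1$ first in every decrementing guard, which does not change the run. Pad all guards with true tests to a common length $W\ge2$, and replace the counter by $w=Wv$.

A *move* $(a,\sigma,\mathsf t)$ adds $\sigma$ to $w$ if $w\equiv a\pmod W$ and the single test $\mathsf t$ holds. Replace a command with sign $\sigma$ and tests $\mathsf t_0,\dots,\mathsf t_{W-1}$ by the moves
$$
(k\sigma,\sigma,\mathsf t_k)\ \text{ for }k=0,\dots,W-1,\qquad\text{then}\qquad(k\sigma,-\sigma,\text{true})\ \text{ for }k=W-1,\dots,1 .
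$$
A threshold in $\mathsf t_k$ is rewritten using $w=Wv+k\sigma$. If all tests hold, $w$ advances by $W\sigma$ and the second group does nothing. Otherwise $w$ stops at the first failed test, and the second group returns it to its starting value. Throughout, $0\le w\le W(H+1)$.

Number the executed moves $i=0,1,\dots$. Move $i$, equal to $(a,\sigma,\mathsf t)$, is laid out as follows.

- For every $w$, the side between rooms $(2i,2w)$ and $(2i+1,2w)$ is open.
- For $w\not\equiv a\pmod W$, the side between $(2i+1,2w)$ and $(2i+2,2w)$ is open.
- For $w\equiv a\pmod W$, that side is a switch, closed when $\mathsf t$ holds. There is also a bypass through the rooms
$$
(2i+1,2w),\quad(2i+1,2w+\sigma),\quad(2i+2,2w+\sigma),\quad(2i+2,2w+2\sigma).
$$
Its first and last passages are open. Its middle passage is a switch, closed when $\mathsf t$ fails.

All other sides are closed. Let $M_0$ be twice the number of moves per time step. Take $X=M_0N+1$, $Y=2W(H+1)+1$ and $M=WM_0$, and restrict the periodic pattern to this rectangle. Within a residue class, a switch has $x=M_0t+\text{const}$ and $y=2w+\text{const}$. Its test therefore has the required form, with any speed divided by $M_0$.

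Orient every open passage to the right, or along the bypass. As an exception, when the switch of a bypass is closed, orient its first passage backwards. Every room then has at most one outgoing passage. A connected graph on $p$ vertices has at least $p-1$ edges, so each component contains at most one room without an outgoing passage.

Rooms of even height in the last column have no outgoing passage. The run of the program is a directed path from $(0,0)$ to one of them. Hence $(X-1,2Wv^*)$ is connected to $(0,0)$ exactly when the program accepts. ∎

A *wall family* is a set $\Sigma+T\mathbb Z^2$, where $\Sigma$ is a closed horizontal or vertical segment of length less than $T$. A *maze* is a rectangle together with finitely many wall families whose union contains its boundary.

The next lemma replaces switches by walls. A family whose period is slightly less than $1$ drifts relative to the rooms, as on a vernier scale. Its horizontal drift performs rotation tests, and its vertical drift performs threshold tests.

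**Lemma 7.** *Let $\delta=1/(8M^2)$, and let all speeds of a switched grid be at most $\delta/Y$. One can construct a maze on $[0,X]\times[0,Y]$, with rational data and at most $6M^2+4$ families, having the following property. The squares $(x,x+\delta)\times(y,y+\delta)$ in the rooms are free of walls, and two of them are joined by a wall-free path exactly when their rooms are connected.*

**Proof.** Use one family of period $M$ for each residue class of permanently closed sides. Use four families of period $X+Y+1$ for the boundary.

Number the classes of switches by $k\le M^2$, and put $c_k=(8k-4)\delta$. The bands $[c_k-3\delta,c_k+3\delta]$ are disjoint and lie in $[\delta,1-\delta]$. Fix a class and write $c=c_k$. In each room of that class, place the *tube*
$$
[x,x+l]\times[y+c-\delta,\,y+c+\delta],
$$
where $0<l<1$ is specified below. Its two horizontal sides are walls. So are the parts of the left side of the room above and below the tube. This takes four families of period $M$.

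The fifth family consists of the *shutters*, the translates by $T\mathbb Z^2$ of the segment from $(T\gamma,b_-)$ to $(T\gamma,b_+)$. Since $\alpha x\bmod1$ takes finitely many values, every rotation test can be written as $\{\gamma-\alpha x\}\le\lambda$ with rational $\gamma$ and $0<\lambda<1$. For threshold tests take $\gamma=0$. With $\beta=1-T$, the parameters are:

| Test | $T$ | $l$ | $b_-$ | $b_+$ |
|---|---|---|---|---|
| $\{\gamma-\alpha x\}\le\lambda$ | $1/(1+\alpha)$ | $\lambda T$ | $c-2\delta$ | $c+2\delta$ |
| $y\le a$, with $-1\le a<Y$ | $1-\delta/Y$ | $T$ | $c-2\delta$ | $c+\delta+\beta a$ |
| $y\ge a$, with $0\le a\le Y$ | $1-\delta/Y$ | $T$ | $c-\delta+\beta a$ | $c+2\delta$ |

In all cases $0<\beta\le\delta/Y$. Row number $y$ of the shutters occupies the heights
$$
y+[\,b_--\beta y,\ b_+-\beta y\,].\tag{4}
$$
For $-1\le y\le Y$, this interval lies in $y+[c-3\delta,c+3\delta]$. Thus only the rows $0\le y<Y$ meet the rectangle, and a tube meets only shutters of its own class and row.

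*The tubes act as switches.* For a rotation test, (4) covers the full height of the tube. The first shutter abscissa not less than $x$ is
$$
x+T\{\gamma-x/T\}=x+T\{\gamma-\alpha x\}.
$$
It belongs to $[x,x+l]$ exactly when the test holds.

For a threshold test, $[x,x+l]$ always contains a shutter abscissa. In the second row of the table, the upper end of (4) is $y+c+\delta+\beta(a-y)$. In the third row, the lower end is $y+c-\delta+\beta(a-y)$. In both cases (4) covers the full height of the tube exactly when the test holds.

Therefore a shutter cuts across the tube when the test holds. When it fails, a horizontal segment passes through the tube without meeting a wall.

*The shutters create no other obstruction.* Define the *core* of a room as its interior minus its tube, if it has one, and minus the shutters. The strips within distance $\delta$ of the floor and of the ceiling are free. A vertical line in the room which avoids the finitely many shutter abscissas meets no obstacle except possibly the tube.

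Every point of the core can be moved slightly onto such a line, and then along it, away from the tube, into one of the strips. Such a line to the right of the tube joins the two strips. Hence the core is connected, and the cores of joined rooms are connected to each other.

Conversely, at a closed switch, assign the part of the tube to the left of the first cutting shutter to the left neighbour. After this reassignment, the common boundary of any two adjacent rooms which are not joined consists of walls. A corner of the grid is free only if all four sides meeting there are open. A wall-free path between cores therefore gives a walk in the switched grid. ∎

### 4.4 Application to retarded TDS

Each wall family is now realized by one pair of poles close to the imaginary axis.

**Lemma 8.** *Let $\mathcal Z$ be a union of $K$ wall families with rational positions, integer periods and integer lengths, and let $L\ge1$ be an integer. One can construct a rational $\mu>0$ and a function (1) with rational coefficients, $n=2$ and $m=2K$, such that for $\tau\in[0,L]^2$:*

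*(C1) if $\tau\in\mathcal Z$, then $f(\cdot,\tau)$ has a zero with $\operatorname{Re}s>0$;*

*(C2) if $\operatorname{dist}(\tau,\mathcal Z)\ge1/2$, then $|f(s,\tau)|\ge\mu$ whenever $\operatorname{Re}s\ge0$.*

**Proof.** Let family $k$ have period $T$ and a vertical segment with centre $(x_0,y_0)$ and length $2r\le T-1$. For a horizontal segment, exchange the coordinates. Put $\nu=\nu_k=2\pi/T$ and
$$
h_k(\tau)=4T^4\big[1-\cos\nu(\tau_1-x_0)\big]+2T^2\big[\cos\nu r-\cos\nu(\tau_2-y_0)\big]-2 .\tag{5}
$$
On the family, the first bracket vanishes and the second is nonpositive, so $h_k\le-2$.

At distance at least $1/2$ from the family, there are two cases. If $\operatorname{dist}(\tau_1,x_0+T\mathbb Z)\ge1/2$, the first bracket is at least $2\sin^2(\nu/4)\ge2/T^2$, and $h_k\ge8T^2-4T^2-2\ge2$. Otherwise $\operatorname{dist}(\tau_2,y_0+T\mathbb Z)\ge r+1/2$. The second bracket is then at least
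$$
\cos\nu r-\cos\nu\big(r+\tfrac12\big)=2\sin\nu\big(r+\tfrac14\big)\sin\tfrac\nu4\ge2\sin^2\tfrac\nu4\ge\tfrac2{T^2},
$$
and again $h_k\ge2$.

Function (5) is the real part of a combination of $1$, $e^{-\mathrm j\nu\tau_1}$ and $e^{-\mathrm j\nu\tau_2}$ whose coefficients have absolute sum at most $14T^4$. Approximate each coefficient to within $1/6$ by a number $a_{ki}\in\mathbb Q+\mathrm j\mathbb Q$. With $T_{\max}$ the largest period, set
$$
A=15T_{\max}^4,\qquad\Delta=\frac1{8KAL},\qquad\varepsilon=\frac1{6A^2(L+2K/\Delta)} .\tag{6}
$$
Then $\sum_i|a_{ki}|\le A$. Each interval $(\nu_k,\nu_k+4K\Delta]$ contains $2K$ multiples of $2\Delta$. Choose one of them as $\omega_k$, so that $\omega_1,\dots,\omega_K$ are distinct.

Put $\omega_{-k}=-\omega_k$ and $a_{-k,i}=\overline{a_{ki}}$. From now on, indices range over $\pm1,\dots,\pm K$. Define
$$
g_k(s,\tau)=a_{k0}+a_{k1}e^{-s\tau_1}+a_{k2}e^{-s\tau_2},\qquad\gamma_k=g_k(\mathrm j\omega_k,\tau).\tag{7}
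$$
Rounding the coefficients contributes an error of at most $1/2$, and changing the frequency contributes at most $4K\Delta AL=1/2$. Thus
$$
\big|\operatorname{Re}\gamma_k-h_{|k|}(\tau)\big|\le1\qquad\text{on }[0,L]^2 .\tag{8}
$$
Let $Q(s)=\prod_k(s-\mathrm j\omega_k)$ and $Q_k(s)=Q(s)/(s-\mathrm j\omega_k)$, and define
$$
f(s,\tau)=Q(s)+\varepsilon\sum_kg_k(s,\tau)\,Q_k(s).\tag{9}
$$
By conjugate symmetry, (9) has the form (1), with rational coefficients and order $2K$.

Let $\operatorname{Re}s\ge0$, let $\mathrm j\omega_k$ be a zero of $Q$ nearest to $s$, and put $z=s-\mathrm j\omega_k$. Then $|s-\mathrm j\omega_l|\ge\Delta$ for $l\ne k$, and
$$
\frac{f}{Q_k}=z+\varepsilon\gamma_k+E,\qquad E=\varepsilon(g_k-\gamma_k)+\varepsilon z\sum_{l\ne k}\frac{g_l}{s-\mathrm j\omega_l}.
$$
In the closed right half-plane, $|g_l|\le A$ and $|g_k-\gamma_k|\le AL|z|$. By (6), $|E|\le|z|/(6A)$. If $|z+\varepsilon\gamma_k|\ge\varepsilon/2$, then $|z|\le|z+\varepsilon\gamma_k|+\varepsilon A\le3A|z+\varepsilon\gamma_k|$. Consequently,
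$$
|z+\varepsilon\gamma_k|\ge\tfrac\varepsilon2\quad\Longrightarrow\quad|E|\le\tfrac12|z+\varepsilon\gamma_k| .\tag{10}
$$

Under the hypothesis of (C2), (8) gives $\operatorname{Re}\gamma_k\ge1$ for all $k$. Hence $|z+\varepsilon\gamma_k|\ge\varepsilon$, and (10) gives $|f|\ge\mu:=\varepsilon\Delta^{2K-1}/2$.

Under the hypothesis of (C1), $\operatorname{Re}\gamma_k\le-1$ for some $k$. The disc $|z+\varepsilon\gamma_k|\le\varepsilon/2$ lies in the open right half-plane. On it $|z|\le\varepsilon(A+1/2)<\Delta$, so $\mathrm j\omega_k$ is the nearest zero of $Q$. By (10) and Rouché's theorem, $f$ has a zero in this disc. ∎

### 4.5 Lower bound

**Theorem 9.** *There is an absolute constant $m_0$ such that (P2) is PSPACE-complete for $n=2$ and every fixed order $m\ge m_0$. Hardness holds for instances in which $\tau^0=0$ and both $\tau^0$ and $\tau^1$ are stable with margin at least $\mu$. The answer for these instances is unchanged if paths may use the whole quadrant $[0,\infty)^2$.*

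**Proof.** Membership is Theorem 2. For hardness, apply Lemmas 3 and 4 to a quantified Boolean formula. Let $H$ be the larger of $v^*$ and the total number of command executions of the resulting loop program.

The numbers of commands and tests in Lemma 5 do not depend on $C$, and neither does the counter bound $H$. The parameters $M$ and $Y$ of Lemma 6 are therefore known before $C$ is chosen, and $M$ is bounded. Take $C=16M^2Y$ and apply Lemmas 5, 6 and 7. The result is a maze with a bounded number $K$ of families, together with two wall-free squares which are connected exactly when the formula is true.

Multiply all lengths by a common denominator of $\delta$ and the data of the maze. Walls are now unions of edges of the integer grid, whose unit cells will be called pixels. Translate the maze by $(-1/2,-1/2)$, so that the centre of the lower left pixel is $\tau^0=0$. Let $\tau^1$ be the centre of the lower left pixel of the target room, and let $L$ be the length of the longer side of the scaled rectangle. Apply Lemma 8. By (C2), both points are stable with margin at least $\mu$.

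If the formula is true, the two pixels are joined by a sequence of pixels in the rectangle with wall-free passages between them. The polygonal path through their centres lies in $[0,L]^2$ and keeps distance at least $1/2$ from all walls. By (C2), it is stable and has $\kappa\ge\mu$.

If the formula is false, every path in the quadrant from $\tau^0$ to $\tau^1$ meets a wall. The boundary of the rectangle consists of walls, so the first such point lies in $[0,L]^2$. It is unstable by (C1), and hence $\tau^1\notin\mathcal M_f(0)$.

Finally, let $m_0$ be twice the bound on $K$. Multiplying $f$ by $(s+1)^{m-2K}$ gives order $m$ and preserves (C1) and (C2). ∎

**Corollary 10.** *For $n=2$, every sufficiently large fixed order and every fixed $R>1$, it is PSPACE-hard to approximate $\sup\{\|\tau\|_\infty:\tau\in\mathcal M_f(0)\}$ within a factor $R$, even if the origin is stable.*

**Proof.** In the preceding proof, extend the horizon of the rotation program from $N$ to some $N'\ge N$. Add to every guard the test $\{t/N'\}<N/N'$, whose speed is at most $1/C$. The counter then stays constant from time $N$ on. The numbers $M_0$, $Y$, $C$ and $N$ do not depend on $N'$. Put $X=M_0N+1$ and choose $N'$ with $M_0N'>R^2\max(X,Y)$.

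In the longer maze, close the line $x=X$ by two further families of large period, except along the right side of the former target room. Let $F$ be the scaling factor. If the formula is false, that room cannot be reached, and the supremum is at most $F\max(X,Y)$. If it is true, the run passes through the opening and reaches the last column, so the supremum is at least $FM_0N'$. The ratio of these bounds exceeds $R^2$. ∎

**Remark 11.** Binary encoding is essential. For fixed $m$ and $n$, the grid of Theorem 2 can be searched in polynomial time if $L$, $\Omega$ and $1/h$ are polynomially bounded. The hard systems have finely tuned coefficients, and their delays can be exponentially longer than their shortest oscillation periods. Nothing is claimed about typical systems.

**Example 12.** Consider the maze on $[0,4N]\times[0,2]$ formed by the four boundary families and two families of period $4$. The first of these is generated by the segment from $(1,0)$ to $(1,1)$, and the second by the segment from $(3,1)$ to $(3,2)$. After the translation used in Theorem 9, Lemma 8 gives a system of order $12$ with data of $O(\log N)$ bits. The two lower corner pixels have their centres in the same stability region.

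A wall-free path must cross the $2N$ lines $x=1,3,\dots,4N-1$ alternately above and below height $1$. A wall-free segment meets at most two of these lines, so a stable polygonal path needs at least $N$ segments. Each iteration of the region-based method of Turkulov et al. (2021) adds convex stable sets around points already reached. That method therefore needs at least $N$ iterations here.

In this example the answer is evident without following the path. Theorem 9 shows that in general no polynomial-time method exists unless P = PSPACE.

## 5 Conclusions and discussion

For retarded systems of the form (1), with binary data and a margin promise, membership in a stability equivalence region is decidable in polynomial time with one delay term. With two delay terms it is PSPACE-complete, already at a large fixed order. The corresponding problem along a line is in coNP. The lower bound applies to every algorithm, including those which use the explicit parametrization of the crossing curves.

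The constant $m_0$ produced by the proof is very large, and it has been neither evaluated nor optimized. The least order at which hardness appears remains open. It also remains open whether exact membership, without a margin, belongs to PSPACE.
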